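# Peak power thresholds for the cumulant sign assumption in blind identification of overcomplete mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blind identification from statistics of order $2q$ needs non zero source cumulants of that order, and the BIOME methods also need them to share a sign. These requirements are related here to the Peak to Average Power Ratio (PAPR). For real symmetric sources, and for rotation invariant sources, on–off keying is shown to be extremal. This gives, at every order, the exact smallest PAPR of a source with a null cumulant. These values decrease to $2$ and to $1.4027\ldots$ respectively, and up to these limits the sign is $(-1)^{q-1}$ at all orders. Above them, for a fixed number of sensors, the first order at which the BIOME assumptions hold can be exponential in the number of sources. For complex sources that are merely symmetric about the origin, the sign rule is proved up to a PAPR of $1.1$, which is not claimed to be sharp.

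*Key words:* Blind Identification, High Order Statistics, Cumulant inequalities, Constant modulus, Underdetermined mixture.

## 1 Introduction

An array can identify more sources than it has sensors if Higher Order (HO) statistics are used, and its capacity grows with their order. The $2q$-BIOME methods of Albera, Ferréol, Comon and Chevalier [1] exploit this at an arbitrary even order. They assume that the marginal source cumulants of order $2q$ are non zero and have a common sign. It is stated in [1], without proof, that this usually holds in radiocommunications, and it is noted that the assumption constrains the choice of $q$. The order can therefore be raised freely only for sources whose cumulants are under control at *every* order.

*Bibliographical survey*

Other HO methods, such as FOOBI [4], $2q$-MUSIC [3] and multiple level nested arrays [11], also need non zero cumulants, even where mixed signs can be tolerated. The guarantees of Fourier PCA [6] take a lower bound on HO cumulants as a hypothesis. Identifiability from the whole distribution can be studied under non-Gaussianity alone [15]. However, Marcinkiewicz's theorem [8] only ensures that infinitely many cumulants are non zero, without saying which ones or giving their signs. In communications, low order cumulants are computed modulation by modulation [13] [9].

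The closest result valid at all orders is due to Newman [10]. It shows that the even cumulants of a bounded symmetric real variable alternate in sign if its characteristic function has only real zeros. This Lee–Yang property is fragile. For instance, a carrier with uniform phase loses it as soon as it is switched off with any positive probability.

*Contribution*

We address the following question, in which nothing is assumed about zeros.

**Problem 1** *Given $q$, find the smallest PAPR for which the marginal cumulant of order $2q$ can vanish or lose the sign $(-1)^{q-1}$.*

Theorem 1 solves it for every $q$, both for real symmetric and for rotation invariant sources, and gives an attained lower bound on the cumulant. Theorem 2 treats arbitrary symmetric sources, and covers at all orders every symmetric source of constant modulus. Theorem 3 shows that the thresholds mark a sharp transition in the order that BIOME requires.

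The expression of cumulants as power sums of zeros is the one used in [10]. The appendices also rely on classical ideas: comb mappings [5], exponential representations [2], Markov's extremal argument [7], and Dirichlet's principle for power sums [14].

## 2 Assumptions and problem formulation

The $N$ sensors deliver

$$\boldsymbol x(k)=\boldsymbol A\,\boldsymbol s(k)+\boldsymbol\nu(k),\tag{1}$$

where $\boldsymbol A$ is $N\times P$ and $P\ge2$. It is proved in [1] that $2q$-BIOME recovers $\boldsymbol A$ from exact statistics, up to scaling and permutation of its columns, under the conditions below.

- (**A1**) The sources are stationary, ergodic and independent.
- (**A2**) The noise is stationary, ergodic, Gaussian and independent of the sources.
- (**A3**) The marginal cumulants of order $2q$ are all positive or all negative.
- (**A4**) $\boldsymbol A$ has no zero entry and no two collinear columns.
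- (**A5**) For some $0\le\ell\le q/2$, the vectors $\boldsymbol a_p^{\otimes(q-1-\ell)}\otimes\boldsymbol a_p^{*\otimes\ell}$ are linearly independent.

We keep (**A1**), (**A2**) and (**A4**) throughout, and call $q\ge2$ *admissible* if (**A3**) and (**A5**) hold.

Sources are bounded and not identically zero. Scaling does not affect (**A3**), so we normalize $\operatorname{ess\,sup}|s|=1$. The mean power is $u=\mathsf E|s|^2$, and the PAPR is $\rho=1/u$. A source is called

- *symmetric* if $s$ and $-s$ have the same law;
- *rectilinear* if it is symmetric and real, up to a constant phase that we ignore;
- *circular* if its law is invariant under all rotations.

The *on–off* source of PAPR $\rho$ is $0$ with probability $1-u$. Otherwise it is uniform on $\{\pm1\}$ in the rectilinear class, and uniform on the unit circle in the circular class.

## 3 Statistics of $2q$-th order

### *3.1 Definition*

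Let $C_q(s)$ be the joint cumulant of $q$ copies of $s$ and $q$ copies of $s^*$, and set

$$K_q(s)=(-1)^{q-1}C_q(s).$$

We call $s$ *regular* if $K_q(s)>0$ for all $q\ge2$. Any collection of regular sources satisfies (**A3**) at every order.

### *3.2 Power sums*

For a power series $f$ with $f(0)=1$, define $p_q(f)$ by

$$-\log f(t)=\sum_{q\ge1}p_q(f)\,\frac{t^q}{q}.\tag{2}$$

If $X\in[-1,1]$ is symmetric and $f(t)=\mathsf E\cos(\sqrt t\,X)$, then

$$K_q(X)=\frac{(2q)!}{q}\,p_q(f),\qquad p_q(f)=\sum_{f(\tau)=0}\tau^{-q}.\tag{3}$$

Zeros are counted with multiplicity. The second formula follows from Hadamard's factorization, since $|f(t)|\le e^{\sqrt{|t|}}$.

For a symmetric complex source, let $X_\psi=\operatorname{Re}(e^{-i\psi}s)$ and let $f_\psi$ be the associated function. Expanding the cumulant of $X_\psi$ by multilinearity and averaging over $\psi$ leaves $4^{-q}\binom{2q}{q}C_q(s)$. Hence

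$$K_q(s)=\frac{4^q\,q!^2}{q}\cdot\frac1{2\pi}\int_0^{2\pi}p_q(f_\psi)\,d\psi.\tag{4}$$

In both the rectilinear and the circular class we therefore have

$$K_q(s)=w_q\,p_q(f),\qquad f(t)=\mathsf E\,H(|s|^2t),\tag{5}$$

with the notation of table 1. There $J_\nu$ is the Bessel function, $j_{\nu,k}$ is its $k$-th positive zero, $t_*$ is the first critical point of $H$, and $\rho_\infty=1-H(t_*)$.

Table 1. Constants of the two classes

| Class | $H(t)$ | $w_q$ | $t_*$ | $\rho_\infty$ |
|---|---|---|---|---|
| rectilinear | $\cos\sqrt t$ | $(2q)!/q$ | $\pi^2$ | $2$ |
| circular | $J_0(\sqrt t)$ | $4^qq!^2/q$ | $j_{1,1}^2=14.68\ldots$ | $1.4027\ldots$ |

In both cases, each of $H$, $H'$ and $H''$ is a multiple of $t^{-\nu/2}J_\nu(\sqrt t)$ for some $\nu\ge-1/2$. Each is thus a multiple of a product $\prod_k(1-t/\tau_k)$ with all $\tau_k>0$ [16, ch. 15].

## 4 Lower bounds on the cumulants

### *4.1 The core equation*

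Fix one of the two classes and a source of mean power $u$. By (5), the on–off source of the same power corresponds to

$$g(t)=1-u+uH(t).$$

For $r\in[0,1]$, the error of linear interpolation of $r\mapsto H(rt)$ is

$$1-r+rH(t)-H(rt)=t^2\int_0^1G(r,v)\,H''(vt)\,dv,\tag{6}$$

where $G(r,v)=\min(r,v)\,(1-\max(r,v))\ge0$. Put $r=|s|^2$, take expectations, divide by $g$, and use $g'=uH'$. The series $h=1-f/g$ then reads

$$h(t)=\frac{t^2}{u}\left[-\frac{g'(t)}{g(t)}\right]\left[-\frac{H''(t)}{H'(t)}\right]\int_0^1\mathsf E\,G(|s|^2,v)\,\frac{H''(vt)}{H''(t)}\,dv.\tag{7}$$

**Proposition 1** *If $p_j(g)\ge0$ for $1\le j<q$, then $p_q(f)\ge p_q(g)$.*

To prove it, consider the Taylor coefficients of the factors in (7).

- The first bracket is $\sum_jp_j(g)t^{j-1}$. Its coefficients are nonnegative up to degree $q-2$.
- The second bracket is a sum of terms $1/(\tau-t)$ with $\tau>0$. All its coefficients are nonnegative.
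- The ratio $H''(vt)/H''(t)$ is a product of factors $1+(1-v)t/(\tau-t)$ with $\tau>0$. All its coefficients are nonnegative.

So $h$ has nonnegative coefficients up to degree $q$, and $h(0)=0$. The identity $-\log f=-\log g+\sum_{n\ge1}h^n/n$ concludes the proof.

### *4.2 Rectilinear and circular sources*

Only the on–off family remains to be studied. Write $g_\rho$ for the function $g$ when $u=1/\rho$.

**Proposition 2** *Let $q\ge2$.*

*(a) If $1\le\rho\le\rho_\infty$, then $p_q(g_\rho)\ge0.9\,t_*^{-q}$.*

*(b) There are continuous functions $r(\beta)>0$ and $R(\beta)>\rho_\infty$ on $(0,\pi/3]$, independent of $q$, with $R$ strictly increasing, such that*

$$p_q(g_{R(\beta)})=2\,r(\beta)^{-q}\big(\cos q\beta+\eta_q(\beta)\big),\qquad|\eta_q(\beta)|\le1.2\cdot0.35^q,\tag{8}$$

*and $R(\beta)-\rho_\infty\sim(\rho_\infty-1)\,t_*\beta^2/8$ as $\beta\to0$.*

See appendix A for the proof. Denote by $\rho_q$ the smallest $\rho\ge1$ at which the on–off cumulant of order $2q$, a polynomial in $1/\rho$, vanishes.

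**Theorem 1** *In the rectilinear class and in the circular class, the following holds.*

*(i) The numbers $\rho_q$ exist, $\rho_2>\rho_3>\cdots$, and*

$$\rho_q-\rho_\infty\sim\frac{\pi^2(\rho_\infty-1)\,t_*}{32\,q^2}.$$

*(ii) If $s$ has PAPR $\rho<\rho_q$ and $s^\circ$ is the on–off source of the same PAPR, then*

$$K_q(s)\ge K_q(s^\circ)>0.$$

*Hence $\rho_q$ is exactly the smallest PAPR in the class for which $C_q$ can vanish.*

*(iii) If $\rho\le\rho_\infty$, then $K_q(s)\ge0.9\,w_q\,t_*^{-q}$ for all $q\ge2$, so $s$ is regular. No larger bound on the PAPR implies regularity.*

*Proof.* Let $\varepsilon_q=\arcsin(1.2\cdot0.35^q)\le1.25\cdot0.35^q$. Proposition 2 and the intermediate value theorem give $\rho_q=R(\beta_q)$ with $|q\beta_q-\pi/2|\le\varepsilon_q$. Since $(q+1)\varepsilon_q+q\varepsilon_{q+1}<\pi/2$, we have $\beta_{q+1}<\beta_q$. Moreover $\beta_q\sim\pi/(2q)$. This proves (i).

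If $\rho<\rho_q$, then $p_j(g_\rho)>0$ for $2\le j\le q$ by (i), and $p_1(g_\rho)=-uH'(0)>0$. Proposition 1 now gives (ii). Statement (iii) follows from (i), (ii) and proposition 2(a). ∎

### *4.3 Arbitrary symmetric sources*

For a general source, some projections $X_\psi$ may have cumulants of the wrong sign. We use lower bounds that are affine in the law of the projection, so that they can be averaged in (4).

**Proposition 3** *There are absolute constants $c_1,c_2>0$ such that, for every symmetric $X\in[-1,1]$ and $f(t)=\mathsf E\cos(\sqrt t\,X)$,*

$$p_4(f)\ge c_1+c_2\,(\mathsf EX^2-5/11),\tag{9}$$

$$\pi^{2q}p_q(f)\ge-e\,(q-1)\,\mathsf E\cos\pi X-2.001\qquad(q\ge5).\tag{10}$$

See appendix B for the proof.

**Theorem 2** *Let $s$ be any symmetric source, of PAPR $\rho$.*

*(i) $K_2(s)>0$ if $\rho<2$, and $K_3(s)>0$ if $\rho<(9-\sqrt{33})/2$. Both bounds are sharp.*

*(ii) If $q\ge5$ and $e\,(q-1)(1.3042/\rho-1)>2.001$, then $K_q(s)>0$.*

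*(iii) If $\rho\le1.1$, then $s$ is regular. In particular, a symmetric source of constant modulus is regular whatever its phase distribution.*

*Proof.* Let $m=\mathsf Es^2$. Order four is elementary, since $K_2=2u^2+|m|^2-\mathsf E|s|^4\ge2u^2-u$. At order six [1, eq. (D.2)],

$$K_3=\mathsf E|s|^6-9u\,\mathsf E|s|^4+12u^3+18u|m|^2-6\operatorname{Re}\big(m^*\,\mathsf E[s^2|s|^2]\big).$$

Set $D=u-\mathsf E|s|^4\in[0,1/4]$. Then $\mathsf E|s|^6\ge u-2D$ and $|\mathsf E[s^2|s|^2]-m|\le D$, so

$$K_3\ge u-9u^2+12u^3+(9u-2)D+(18u-6)|m|^2-6|m|D.$$

For $u\ge1/2$, the last three terms add up to at least $\frac52D-3D^2\ge0$. Thus $K_3\ge u-9u^2+12u^3$. The circular on–off source attains both bounds, which proves (i).

The average of $\mathsf E\cos\pi X_\psi$ over $\psi$ is $\mathsf EJ_0(\pi|s|)$. Apply (6) with $H(t)=J_0(\sqrt t)$ at $t=\pi^2$. As $H''>0$ on $[0,\pi^2]$ and $J_0(\pi)=-0.30424\ldots$, we get

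$$\mathsf EJ_0(\pi|s|)\le1-u+uJ_0(\pi)\le1-1.3042/\rho.$$

Averaging (10) then proves (ii).

Finally, let $\rho\le1.1$. Statement (i) covers $q=2,3$. The average of $\mathsf EX_\psi^2$ is $u/2\ge5/11$, so (9) covers $q=4$. Statement (ii) covers all $q\ge5$, because $4e\,(1.3042/1.1-1)>2.018$. ∎

## 5 Identifiability

### *5.1 Sources for which (A3) is automatic*

For independent $d_1,\ldots,d_n$ and complex $h_1,\ldots,h_n$,

$$K_q\Big(\sum_jh_jd_j\Big)=\sum_j|h_j|^{2q}K_q(d_j).$$

Regularity is therefore preserved by any non zero finite filter applied to independent symbols, even though the PAPR may increase.

Theorem 2 covers $M$-PSK for every even $M$, and every phase or frequency modulation with a symmetric marginal law. Uniform PAM and rectangular QAM alphabets whose sides are powers of two are sums of binary variables, so they are regular too, as [10] already implies. Any mixture of these sources, including pulse shaped PSK, PAM and QAM, satisfies (**A3**) at all orders.

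### *5.2 The order required by BIOME*

Let $q_{\boldsymbol A}$ be the least $q\ge2$ satisfying (**A5**). By [1, proposition 1], (**A5**) then holds for all $q\ge q_{\boldsymbol A}$. We have $q_{\boldsymbol A}\le P$, because by (**A4**) a product of $P-1$ linear forms can be chosen to vanish on all columns except a prescribed one.

**Theorem 3** *Consider the rectilinear or the circular class, and a bound $\rho$ on the PAPR of the sources.*

*(i) If $\rho\le\rho_\infty$, every $q\ge q_{\boldsymbol A}$ is admissible.*

*(ii) If $\rho>\rho_\infty$, there is an integer $q_0=q_0(\rho)$ with the following property. Whenever $P>N^{q_0-2}$, there are $P$ sources for which no $q\le2^{P-1}q_0$ is admissible, whatever $\boldsymbol A$.*

*(iii) For every finite $\rho$, some $q\le c^P$ is admissible, where $c$ depends only on $\rho$.*

*Proof.* Statement (i) follows from theorem 1.

For (ii), choose $q_0\ge2$ with $R(2\pi/(3q_0))\le\rho$. For $1\le p<P$, let source $p$ be on–off with PAPR $R(\gamma_p)$, where

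$$\gamma_p=\frac{2\pi}{3\cdot2^{p-1}q_0}.$$

Let source $P$ have PAPR $1$, so that it is regular. If $2^{p-1}q_0\le q\le2^pq_0$, then $\cos q\gamma_p\le-1/2$, and (8) gives $K_q(s_p)<0$. So (**A3**) fails for all $q_0\le q\le2^{P-1}q_0$. For $q<q_0$, (**A5**) fails because $P>N^{q-1}$.

Statement (iii) is proved in appendix C. ∎

**Remark 1** *Statement (ii) concerns methods that need a common sign. A weaker obstruction applies to every method that uses only the statistical matrix of one order $2q$. Take on–off sources of PAPR $\rho_{q_0},\ldots,\rho_{q_0+P-1}$, all of which are at most $\rho$. At each of these $P$ orders one source has a null cumulant, so the matrix does not depend on its steering vector.*

## 6 Numerical values and examples

### *6.1 The thresholds*

The circular on–off cumulants of orders 4 to 10 are

$$\begin{aligned}C_2&=u-2u^2, & C_4&=u-34u^2+144u^3-144u^4,\\ C_3&=u-9u^2+12u^3, & C_5&=u-125u^2+1300u^3-3600u^4+2880u^5.\end{aligned}$$

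Their largest roots, and those of their rectilinear counterparts, give table 2.

Table 2. Smallest PAPR $\rho_q$ of a source with a null cumulant of order $2q$

| Order $2q$ | 4 | 6 | 8 | 10 | limit |
|---|---|---|---|---|---|
| rectilinear | 3 | 2.377 | 2.202 | 2.126 | 2 (3.01 dB) |
| circular | 2 | 1.628 | 1.523 | 1.478 | 1.403 (1.47 dB) |

### *6.2 Symmetry cannot be dropped*

Let $|s|=1$, with a law invariant under rotation by $2\pi/3$, so that $\mathsf Es=\mathsf Es^2=0$. Expand $\mathsf E\exp(zs+z^*s^*)$ in modified Bessel functions, and average its logarithm over $|z|^2=t$. This gives

$$\sum_qC_q(s)\frac{t^q}{q!^2}=\log I_0(2\sqrt t)-|\mathsf Es^3|^2\,\frac{I_3(2\sqrt t)^2}{I_0(2\sqrt t)^2}+O(t^6).$$

The coefficient of $t^5$ in the first term is $19/600$, and the last ratio is $\frac{t^3}{36}\big(1-\frac32t+\frac{129}{80}t^2+\cdots\big)$. Hence

$$C_5(s)=456-645\,|\mathsf Es^3|^2.$$

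For 3-PSK, $C_5=-189$, so a mixture containing 3-PSK and QPSK violates (**A3**) at order 10. A suitable convex combination of the 3-PSK law and the uniform phase law has constant modulus and $C_5=0$.

## 7 Conclusion

For rectilinear and circular sources, the sign assumption of BIOME holds at all orders up to a PAPR of exactly $2$ and $1-J_0(j_{1,1})$ respectively. Up to these values, the mixing matrix alone determines the required order. Above them, for a fixed number of sensors, the worst case order is exponential in $P$.

For arbitrary symmetric sources, the thresholds are exact only at orders 4 and 6. The threshold valid at all orders has been placed between $1.1$ and $1.4027\ldots$, and its value remains open. All the results concern exact statistics.

## A Proof of proposition 2

Let $t_1<t_2<\cdots$ be the zeros of $H$. In both classes,

$$(k-\tfrac12)\,\pi\le\sqrt{t_k}\le4.81\,(k-\tfrac12).\tag{A.1}$$

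For $J_0$, this follows from $j_{0,1}<2.405$ and $(k-\frac14)\pi<j_{0,k}<k\pi$ [16]. The case $\rho=1$ of (a) is immediate from (3), since $t_1<t_*$. Assume $\rho>1$.

*Levels.* On the closed upper half-plane without the points $t_k$, define

$$\Lambda(t)=-\sum_k\log(1-t/t_k),\qquad\Theta=\operatorname{Im}\Lambda,$$

using the continuous branches that vanish at $0$. A zero of $g_\rho$ satisfies $H(t)=1-\rho$, that is,

$$\Lambda(t)=-\log(\rho-1)+i(2n+1)\pi$$

for some integer $n\ge0$, which we call its level.

In the open half-plane, $\Lambda'(t)=\sum_k(t_k-t)^{-1}$ has a positive imaginary part. Integrating along a segment shows that $\Lambda(t)\ne\Lambda(t')$ whenever $t\ne t'$ and $t$ is not real. So a non real zero is simple, and it is the only zero of its level in the closed upper half-plane.

*Location.* Write $t=\zeta^2$ with $\zeta$ in the open first quadrant. Let $\Theta_c(\zeta)$ be the function $\Theta$ of the rectilinear class. It increases with $\operatorname{Re}\zeta$, its derivative being $\operatorname{Im}\tan\zeta>0$. It equals $n\pi$ on the line $\operatorname{Re}\zeta=n\pi$, because $\cos\zeta=\frac12e^{-i\zeta}(1+e^{2i\zeta})$.

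The angle $-\arg(1-t/\tau)$ decreases with $\tau>0$. So (A.1) gives

$$\Theta_c(\pi\zeta/4.81)\le\Theta(t)\le\Theta_c(\zeta).$$

A non real zero of level $n$ therefore has $\operatorname{Re}\zeta\ge(2n+1)\pi$, and one of level $0$ also has $\operatorname{Re}\zeta\le4.81$. For $q\ge2$, the contribution to (3) of the non real zeros of levels $n\ge1$ and their conjugates has modulus at most

$$2\sum_{n\ge1}\big((2n+1)\pi\big)^{-2q}\le2.4\,(9\pi^2)^{-q}.\tag{A.2}$$

*Proof of (a).* If $1<\rho\le\rho_\infty$, there is a real zero in $(t_1,t_*]$. It has level $0$, so this level contains no non real zero. All real zeros are positive. Hence

$$p_q(g_\rho)\ge t_*^{-q}-2.4\,(9\pi^2)^{-q}\ge0.9\,t_*^{-q}.$$

*Proof of (b).* Along the ray $t=re^{i\beta}$, the function $\Theta$ increases strictly from $0$ to $\infty$. There is thus a unique $r(\beta)$, continuous in $\beta$, at which $\Theta=\pi$. Put

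$$t(\beta)=r(\beta)e^{i\beta},\qquad R(\beta)=1-H(t(\beta))>1.$$

Then $t(\beta)$ is a non real zero of $g_{R(\beta)}$, of level $0$. Uniqueness within a level shows that $R(\beta)>\rho_\infty$ and that $R$ is injective.

Since $H(t(\beta))=H(t(\beta)^*)$, every limit point of $t(\beta)$ as $\beta\to0$ is a critical point of $H$ in $[\pi^2,4.81^2]$. The only such point is $t_*$. So $R(\beta)\to\rho_\infty$, and $R$, being continuous and injective, is strictly increasing.

For $\beta\le\pi/3$ we have

$$r(\beta)\le4.81^2/\cos^2(\beta/2)<0.35\cdot9\pi^2.$$

Together with (3) and (A.2), this gives (8).

Finally, the differential equation of $\cos$ or $J_0$ gives $H''(t_*)=(\rho_\infty-1)/(4t_*)$, and

$$\rho_\infty-R(\beta)\sim\tfrac12H''(t_*)\,(t(\beta)-t_*)^2.$$

The left side is negative, so $t(\beta)-t_*\sim i\operatorname{Im}t(\beta)\sim it_*\beta$. This yields the stated equivalent. ∎

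## B Proof of proposition 3

Put $\varphi(\zeta)=\mathsf E\cos\zeta X$. Both sides of (9) and (10) are weakly continuous in the law of $X$. We may therefore assume that this law has finite support, that it has an atom in $(0,1)$, and that $\varphi(\pi)\ne0$.

Let $\Pi_q(v)=p_q(1-v+v\cos\sqrt t)$. This is a polynomial in $v$ with $\Pi_q(0)=0$. For $v>0$ and $\cos\zeta=1-1/v$, Hadamard's factorization gives

$$\Pi_q(v)=\sum_{k\in\mathbb Z}(\zeta+2\pi k)^{-2q}.\tag{B.1}$$

*A representation.* The map $y=\sin^2(\zeta/2)$ sends the half-strip $\{\zeta=a+ib:0<a<\pi,\ b>0\}$ conformally onto the upper half-plane. For $0<a\le\pi$ and $b>0$,

$$\operatorname{Im}\varphi(\zeta)=-\mathsf E[\sin aX\,\sinh bX]<0.$$

So $F(y)=-\log\varphi(\zeta)$ satisfies $0<\operatorname{Im}F<\pi$. Moreover, $F$ is real on a half-line $(-\infty,y_0)$ with $y_0>0$, and $F(0)=0$. The Herglotz representation of a function with bounded imaginary part [2] gives

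$$F(y)=\frac1\pi\int_{y_0}^\infty\operatorname{Im}F(\lambda+i0)\Big(\frac1{\lambda-y}-\frac1\lambda\Big)d\lambda.$$

Substitute $\lambda=1/(2v)$ and set $\xi(v)=\pi^{-1}\operatorname{Im}F(\lambda+i0)$. The function $\xi$ has bounded support and values in $[0,1]$, and

$$F(y)=-\int_0^\infty\xi(v)\,\partial_v\log(1-2vy)\,dv.$$

Since $1-2vy=1-v+v\cos\zeta$, comparing coefficients in $t=\zeta^2$ yields

$$p_q(f)=\int_0^\infty\xi\,\Pi_q'\,dv,\qquad\int_0^\infty\xi\,dv=\mathsf EX^2.\tag{B.2}$$

The second identity is the case $q=1$ of the first.

*Proof of (9).* Up to a positive factor, $\Pi_4(v)=630v^4-420v^3+63v^2-v$. At $v_0=5/11$, this polynomial equals $34v_0/1331>0$ and has a positive derivative. Also,

$$\frac{\Pi_4'(v)-\Pi_4'(v_0)}{v-v_0}\ \propto\ 20v^2-\frac{10}{11}v+\frac{71}{121}>0.$$

Since $0\le\xi\le1$, it follows that

$$\int_0^\infty\big(\xi-\mathbf 1_{[0,v_0]}\big)\big(\Pi_4'-\Pi_4'(v_0)\big)\,dv\ge0.$$

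By (B.2), this is (9) with $c_1=\Pi_4(v_0)$ and $c_2=\Pi_4'(v_0)$.

*Variation of $\xi$.* The interval $0<v<1/2$ corresponds to $\zeta=\pi+ib$ with $b>0$. There $\xi=-\pi^{-1}\arg\varphi(\pi+ib)$ is continuous, with values in $(0,1)$. Let $n(\alpha)$ be the number of times it takes the value $\alpha\in(0,1)$, and consider

$$b\longmapsto\operatorname{Im}\big(e^{i\pi\alpha}\varphi(\pi+ib)\big)=\mathsf E\big[\sin(\pi X+\pi\alpha)\,e^{-bX}\big].$$

This exponential sum does not vanish at $b=0$. Its coefficients, ordered by exponent, change sign at most twice. By Descartes' rule for exponential sums [12, part V], it has at most two real zeros.

Its positive zeros are counted by $n(\alpha)$. Its negative zeros are counted by $n(1-\alpha)$, because $\varphi(\pi-ib)=\varphi(\pi+ib)^*$. Hence $n(\alpha)+n(1-\alpha)\le2$. The total variation of $\xi$ on $(0,1/2)$ equals $\int_0^1n(\alpha)\,d\alpha$, and is therefore at most $1$.

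*Proof of (10).* Let $q\ge5$. For $v\le1/2$, (B.1) with $\zeta=\pi+ib$ gives

$$|\Pi_q(v)|\le\Pi_q(1/2)\le2.001\,\pi^{-2q}.$$

Integration by parts then gives

$$\int_0^{1/2}\xi\,\Pi_q'\,dv\ge\xi(\tfrac12-)\,\Pi_q(\tfrac12)-2.001\,\pi^{-2q}.\tag{B.3}$$

The range $v>1/2$ corresponds to $\zeta\in(0,\pi)$, where $\varphi$ decreases strictly.

If $\varphi(\pi)>0$, then $\xi(\frac12-)=0$ and $\xi=0$ on $(1/2,\infty)$. So (B.3) implies (10).

If $\varphi(\pi)=-d<0$, let $\zeta_1$ be the zero of $\varphi$ in $(0,\pi)$ and let $v_1=1/(1-\cos\zeta_1)$. Now $\xi(\frac12-)=1$, $\xi=1$ on $(1/2,v_1)$, and $\xi=0$ beyond $v_1$. By (B.1)–(B.3),

$$p_q(f)\ge\Pi_q(v_1)-2.001\,\pi^{-2q}\ge\zeta_1^{-2q}-2.001\,\pi^{-2q}.$$

The function $(1-\varphi(\zeta))/\zeta^2$ decreases on $(0,\pi]$, so $\pi^2/\zeta_1^2\ge1+d$. Finally,

$$(1+d)^q\ge\frac{q^q}{(q-1)^{q-1}}\,d\ge e\,(q-1)\,d.$$

This proves (10). ∎

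## C Proof of theorem 3(iii)

Let $f$ be the function (5) of one source. By Jensen's formula, it has at most $\sqrt{er}$ zeros in $|t|\le r$. Partial summation gives, for $q\ge1$,

$$\sum_{|\tau|\ge r}|\tau|^{-q}\le4\,r^{1/2-q}.\tag{C.1}$$

Let $r_0$ be the smallest modulus of a zero. Since $p_1(f)\ge1/(4\rho)$, (C.1) gives $r_0\le256\rho^2$. So at most $38\rho$ zeros have modulus below $2r_0$, and we call them leading. The other zeros contribute at most $91\rho\,2^{-q}r_0^{-q}$ in modulus to $p_q(f)$.

Set $L=\max(P,\lceil\log_2(200\rho)\rceil)$. By Dirichlet's simultaneous approximation theorem, there is an integer $1\le n\le6^{38\rho P}$ such that $q=nL$ satisfies $\cos(q\arg\tau)\ge1/2$ for all leading zeros of all $P$ sources. For each source we then have

$$p_q(f)\ge\Big(\frac12-\frac{91}{200}\Big)r_0^{-q}>0.$$

So (**A3**) holds, and (**A5**) holds because $q\ge P$. Lastly, $q\le L\,6^{38\rho P}\le c^P$ for a suitable $c=c(\rho)$. ∎

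## References

[1] L. ALBERA, A. FERREOL, P. COMON, and P. CHEVALIER, "Blind Identification of Overcomplete MixturEs of sources (BIOME)," *Linear Algebra and its Applications*, vol. 391, 2004.

[2] N. ARONSZAJN and W. F. DONOGHUE, "On exponential representations of analytic functions in the upper half-plane with positive imaginary part," *Journal d'Analyse Mathématique*, vol. 5, 1956–57.

[3] P. CHEVALIER, A. FERREOL, and L. ALBERA, "High-resolution direction finding from higher order statistics: the 2q-MUSIC algorithm," *IEEE Transactions on Signal Processing*, vol. 54, 2006.

[4] L. De LATHAUWER, J. CASTAING, and J.-F. CARDOSO, "Fourth-order cumulant-based blind identification of underdetermined mixtures," *IEEE Transactions on Signal Processing*, vol. 55, 2007.

[5] A. EREMENKO and P. YUDITSKII, "Comb functions," *Contemporary Mathematics*, vol. 578, 2012.

[6] N. GOYAL, S. VEMPALA, and Y. XIAO, "Fourier PCA and robust tensor decomposition," in *STOC*, 2014.

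[7] M. G. KREIN and A. A. NUDELMAN, *The Markov Moment Problem and Extremal Problems*. American Mathematical Society, 1977.

[8] J. MARCINKIEWICZ, "Sur une propriété de la loi de Gauss," *Mathematische Zeitschrift*, vol. 44, 1939.

[9] M. F. MORALES, "Identifying casual SETI transmissions and ultra-faint RFI with cumulant imaging," arXiv:2609.04472, 2026.

[10] C. M. NEWMAN, "Inequalities for Ising models and field theories which obey the Lee–Yang theorem," *Communications in Mathematical Physics*, vol. 41, 1975.

[11] P. PAL and P. P. VAIDYANATHAN, "Multiple level nested array: an efficient geometry for 2qth order cumulant based array processing," *IEEE Transactions on Signal Processing*, vol. 60, 2012.

[12] G. PÓLYA and G. SZEGŐ, *Problems and Theorems in Analysis II*. Springer, 1976.

[13] A. SWAMI and B. M. SADLER, "Hierarchical digital modulation classification using cumulants," *IEEE Transactions on Communications*, vol. 48, 2000.

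[14] P. TURÁN, *On a New Method of Analysis and its Applications*. Wiley, 1984.

[15] K. WANG and A. SEIGAL, "Identifiability of overcomplete independent component analysis," arXiv:2401.14709, 2024.

[16] G. N. WATSON, *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press, 1944.
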